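# Minimax Regret of Base Station Switching in Planar Heterogeneous Cellular Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that switches $Y$ base stations (BS) ON and OFF faces a bandit problem with $2^Y-1$ arms. This paper determines its minimax regret when the reward is the network energy efficiency (EE). The planar sites and the power-law channel model are known, the traffic is unknown and arbitrary, and only the EE of the selected configuration is observed. When users join the nearest active BS, we give a policy with regret $\widetilde O(Y^{3/2}\sqrt T)$ over $T$ slots against the best fixed configuration, with all interference included. When users join the strongest BS, the regret is $\widetilde O(Y^2\sqrt T)$. In the worst case over deployments, both bounds are optimal up to logarithmic factors once $T$ exceeds a fixed power of $Y$. For the nearest-BS rule, we also obtain the optimal trade-off between the regret against a transferred configuration and the worst-case regret, provided the former is allowed to exceed a fixed power of $Y$. Long-run overload penalties can be added for stationary mixing traffic with load reports, whereas a single all-or-nothing feasibility bit forces exponentially many slots. The guarantees concern the number of slots; the computation remains exponential in $Y$.

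**Keywords:** Energy efficiency, base station switching, multi-armed bandit, minimax regret, transfer learning, Delaunay triangulation.

## 1 Introduction

Cellular networks are dimensioned for peak traffic, so energy can be saved by putting some BS to sleep. These decisions are coupled. Switching one BS moves the borders of the neighbouring cells and changes the interference received by every user.

Modi, Mary and Moy [1] treated each ON/OFF configuration as an arm of a restless multi-armed bandit and transferred observations from one day to the next. They reported two obstacles. Their policy starts by trying all $2^Y-1$ configurations, which they note is hopeless for 50 BS. Transfer also becomes harmful when the traffic differs too much from that of the source period.

This paper asks how much of each obstacle is inherent. For the EE objective under nearest-BS selection, learning among all configurations turns out to be as hard as learning among about $Y^3$ unrelated arms. Under strongest-BS selection with unequal transmit powers, this number becomes $Y^4$. Both statements concern worst-case deployments and horizons beyond a fixed power of $Y$, up to logarithmic factors.

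### 1.1 Related Work

Greedy switching rules are studied in [2], and actor-critic learning with transfer in [3]. The analysis in [1] bounds the plays of each suboptimal configuration separately, so the resulting regret bound has exponentially many terms. Gilkar and Ghatak [4] recently applied a combinatorial bandit policy to sleep modes. They observe that the reward is not monotone, so the usual guarantees may fail.

If users occupy $N$ known locations, linear bandit theory [5] gives regret $O(\sqrt{NYT})$, which grows with the spatial resolution. Han, Wang and Chen [6] show that for subsets of fixed size $K$ and a non-polynomial link function, the adversarial regret is $\Theta_K(\sqrt{Y^KT})$. In that model, no information can be shared between subsets. Work on online facility location and submodular maximization [7, 8] seeks efficient algorithms and competes with an approximation of the optimum. We know of no published bound for BS switching that competes with the exact optimum, uses one aggregate observation, and is polynomial in $Y$ independently of $N$.

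Several of our tools are classical. Inclusion–exclusion over Delaunay complexes is due to Naiman and Wynn [9] and Edelsbrunner [10], and local polynomial expansions underlie the fast multipole method [11]. Our sampling rule is the nested exponential weights rule of Martin et al. [12], who assume that the losses of individual levels are observed. Hierarchies of learners also appear in [13], and bonuses proportional to a variance in [14]. The trade-off for one favoured arm among unrelated arms is due to Lattimore [15]. One of our lower bounds uses moment-matching priors [16, 17].

### 1.2 Contributions

For known sites and channel model, we prove the following.

- Under nearest-BS selection and arbitrary traffic, the regret is $\widetilde O(Y^{3/2}\sqrt T)$ (Theorem 1). Counting dimensions only gives $Y^2\sqrt T$. The improvement combines a bound on the Delaunay triangles of all subsets of a point set (Lemma 2) with a multiscale linear bandit policy (Proposition 2).
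- For $T$ beyond a fixed power of $Y$, the exponent $3/2$ is optimal over deployments. The transfer trade-off of the policy is optimal as well, in the range given in Theorem 2.
- Under strongest-BS selection and the same condition on $T$, the optimal exponent is $2$. Two transmit power levels suffice to force it (Theorems 1 and 3).
- The upper bounds extend to long-run overload penalties under stationary mixing traffic with load reports (Corollary 1). With the per-slot feasibility bit of [1], no polynomial bound is possible (Proposition 3).

### 1.3 Paper Structure

Section 2 describes the model. Section 3 presents the policy and its regret. Section 4 gives the lower bounds and discusses load constraints, and Section 5 concludes. Proofs are in the appendices.

## 2 Methods and Problem Formulation

Table 1 lists the main symbols. The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on the channel parameters $\alpha$ and $\phi$.

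**Table 1** Main symbols.

| Symbol | Meaning |
|---|---|
| $\mathcal Y=\{1,\dots,Y\}$, $T$ | Set of BS and horizon, with $Y,T\ge2$ |
| $\mathcal K$ | Configurations, i.e. nonempty subsets of $\mathcal Y$ |
| $\mathcal I_k(S)$ | Cell of BS $k$ when $S$ is active |
| $\mu_t$, $r_t(S)$ | Traffic and reward in slot $t$ |
| $h$ | Smallest antenna height |
| $\Delta$ | Side of the service area divided by $h$, or $2$ if this is larger |
| $L=\ln(2YT\Delta)$ | Logarithmic factor, whose powers are hidden by $\widetilde O$ |

### 2.1 Network Model

The BS have distinct sites $z_k$ in a square $\mathcal X\subset\mathbb R^2$ and heights $h_k\ge h>0$. Put $d_k(x)=(|x-z_k|^2+h_k^2)^{1/2}$. No separation or general position is assumed.

#### 2.1.1 Traffic Profile

The users in slot $t$ form a measure $\mu_t$ on $\mathcal X$, normalized to mass at most $1$. It may be atomic or continuous and may depend on the whole past. Restless Markov traffic is a special case.

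#### 2.1.2 BS Selection Rule

BS $k$ delivers power $g_k(x)=P_kd_k(x)^{-\alpha}$ at $x$, where $P_k,\alpha>0$. Under the *nearest rule*, a user joins the active BS that minimizes $|x-z_k|$. This is the Voronoi model of [1]. Under the *strongest rule*, the user minimizes $d_k(x)^2/w_k$, where $w_k=P_k^{2/\alpha}$. Ties go to the lowest index.

#### 2.1.3 Channel Model

With noise power $\sigma^2>0$ and self-interference factor $\phi\in(0,1]$, the signal to interference plus noise ratio is

$$\mathrm{SINR}_k(x,S)=\frac{g_k(x)}{\phi g_k(x)+\sum_{j\in S\setminus\{k\}}g_j(x)+\sigma^2}.$$

#### 2.1.4 Power Consumption and Reward

We consider rewards

$$r_t(S)=\sum_{k\in S}\int_{\mathcal I_k(S)}\omega_t(x,k)\,U\big(\mathrm{SINR}_k(x,S)\big)\,d\mu_t(x),\qquad \omega_t(x,k)\in[0,1].\tag{1}$$

Let $P_k^{\rm tot}$ be the power consumed by BS $k$ when active. The *EE reward*, which is [1, Eq. (5)] after normalization, is the case

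$$U(s)=\frac{\ln(1+s)}{\ln(1+1/\phi)},\qquad \omega_t(x,k)=\frac{\min_jP_j^{\rm tot}}{P_k^{\rm tot}}.$$

The upper bounds allow unknown weights $\omega_t$ and any utility satisfying the following condition.

**Condition 1** *$U$ is holomorphic on the right half-plane and real on the positive axis. If $s$ is the SINR of a served location, then $U(s)\in[0,1]$ and $|U(s')-U(s)|\le1$ for all complex $s'$ with $|s'-s|\le s/2$.*

For such $s'$ we have $|\ln(1+s')-\ln(1+s)|\le\ln\frac{1+s}{1+s/2}\le\frac12\ln(1+s)$. Hence both $\ln(1+s)$ and its reciprocal satisfy Condition 1 once scaled into $[0,1]$.

### 2.2 Problem Formulation

The controller knows the sites, the channel model, $U$ and $T$. In slot $t$, the environment fixes $(\mu_t,\omega_t)$ without seeing the current random choice of the controller. The controller selects $S_t\in\mathcal K$ and observes only the number $r_t(S_t)$. Its regret against $S$ is

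$$\mathrm{Reg}(S)=\mathbb E\sum_{t=1}^T\big(r_t(S)-r_t(S_t)\big).$$

The goal is to minimize $\max_S\mathrm{Reg}(S)$. Load constraints are treated in Section 4.2.

## 3 Nested Learning for Energy Efficient Network

### 3.1 System Model

For $x\in\mathbb R^2$, the *order at $x$* ranks the BS by increasing $|x-z_k|$, with ties broken by index. Let $\mathrm{Del}(S)$ be the Delaunay complex of $S$, with degeneracies resolved as in Appendix A. Its faces are its vertices, edges and triangles.

**Lemma 1** *Under the nearest rule, for every $k\in S$ and $x\in\mathcal X$,*

$$\mathbf 1\{x\in\mathcal I_k(S)\}=\sum_{F\in\mathrm{Del}(S),\ F\ni k}(-1)^{|F|-1}\,\mathbf 1\{k\text{ is last in }F\text{ in the order at }x\}.\tag{2}$$

This is a form of the identities in [9, 10]. It leads to $\widetilde O(Y^3)$ linear features. Since a configuration takes $Y$ bits to describe, the standard bound is then $\widetilde O(\sqrt{Y^3\cdot Y\cdot T})$. The next lemma shows that these two costs need not be paid together.

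**Lemma 2** *For every integer $1\le m\le Y$, there is a set $E$ of at most $4Ym$ pairs of BS such that, for every $S$, at most $686\,Y/m$ triangles of $\mathrm{Del}(S)$ have no side in $E$.*

Thus all but a few triangles of any configuration come from one small family, and the exceptions take few bits to list. For example, $N\ge Y$ configurations have only $O(Y^{3/2}N^{1/2})$ distinct Delaunay triangles: take $m=\lceil\sqrt{N/Y}\rceil$ when $N\le Y^3$. The closest result we know is the $O(Y^2N^{1/3})$ bound of Aronov and Dey [18] for vertex-disjoint polytopes in general arrangements of $Y$ planes.

**Definition 1** *A $(J,D,H)$-hierarchy consists of a feature map $f:\mathcal K\to\mathbb R^d$ and successively finer partitions $\mathcal P_0=\{\mathcal K\},\mathcal P_1,\dots,\mathcal P_J$, the last into singletons. We require $D\ge36\cdot2^J$, $H\ge\ln(2T)$, and the following for $1\le j\le J$:*

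1. *$\ln|\mathcal P_j|\le2^jH$.*
2. *The vectors $f(S)-f(S')$, over all pairs $S,S'$ that share a class of $\mathcal P_{j-1}$, span a space of dimension at most $2^{-j}D$.*
3. *For every possible reward function $r$, some $\theta$ satisfies $|r(S)-\langle f(S),\theta\rangle|\le1/T$ for all $S$.*

**Proposition 1** *Under Condition 1, the nearest rule admits a hierarchy with $J=\lceil\log_2Y\rceil$, $D=O(Y^3L^3)$ and $H=O(L^4)$. The strongest rule admits one with $J=1$, $D=O(Y^3L^4)$ and $H=O(YL)$. Neither depends on the traffic or on $\omega_t$.*

### 3.2 Nested Switching Policy

View the classes as the nodes of a tree, and let $\mathcal C_j(S)$ be the class of $S$ at level $j$. Each level has a temperature $\tau_j$, and each class $\mathcal C$ has a prior $\pi(\cdot\mid\mathcal C)$ on its children.

Given scores $G:\mathcal K\to\mathbb R$, put $V(\{S\})=G(S)$ at the leaves. For $\mathcal C\in\mathcal P_{j-1}$ and its children $\mathcal C'$, put

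$$V(\mathcal C)=\tau_j\ln\sum_{\mathcal C'}\pi(\mathcal C'\mid\mathcal C)\,e^{V(\mathcal C')/\tau_j},\qquad p(\mathcal C'\mid\mathcal C)=\pi(\mathcal C'\mid\mathcal C)\,e^{(V(\mathcal C')-V(\mathcal C))/\tau_j}.\tag{3}$$

Descending the tree defines a distribution $p$ on $\mathcal K$, which has full support for the priors below. We may assume that the features span $\mathbb R^d$. Define

$$\Sigma=\mathbb E_p[ff^\top],\qquad \psi_j(S)=\mathbb E_p[f\mid\mathcal C_j(S)]-\mathbb E_p[f\mid\mathcal C_{j-1}(S)],\qquad v_j=\psi_j^\top\Sigma^{-1}\psi_j.\tag{4}$$

### 3.3 Transfer Learning

Let $S_0$ be a configuration learnt in a source period, or any configuration if there is no history. Nothing is assumed about its quality.

If $S_0\notin\mathcal C$, the prior $\pi(\cdot\mid\mathcal C)$ is uniform. Otherwise it puts mass $1-1/(2T)$ on the child containing $S_0$ and spreads the rest uniformly over all children. A parameter $\lambda\ge1$ expresses the trust placed in $S_0$.

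**Algorithm 1** Nested switching policy with transfer

**Require:** a $(J,D,H)$-hierarchy, $S_0$ and $\lambda\ge1$.

1. Put $R=J^{3/2}\sqrt{DHT}$. If $\lambda R\ge T$, play $S_0$ in every slot and stop.
2. Put $\tau=\lambda R/(JH)$, $\tau_j=2^{-j}\tau$, $\beta_j=\tau_j/(12J)$ and $G=0$.
3. For $t=1,\dots,T$:
   - Compute (3) and (4), draw $S_t\sim p$ and observe $r_t(S_t)$.
   - For all $j$ and $S$, put $X_j(S)=r_t(S_t)\,\psi_j(S)^\top\Sigma^{-1}f(S_t)$.
   - Let $\bar X_j$ be $X_j$ clipped to $[-\beta_j,\beta_j]$, and put $\hat a_j=\bar X_j+\min\{v_j/\beta_j,\,2\beta_j\}$.
   - Replace $G$ by $G+\sum_{j=1}^J\hat a_j$.

### 3.4 Convergence Analysis

**Proposition 2** *On any hierarchy, Algorithm 1 satisfies $\mathrm{Reg}(S_0)\le42R/\lambda$ and $\max_S\mathrm{Reg}(S)\le44\lambda R$.*

**Theorem 1** *Assume Condition 1. Let $\gamma=3/2$ for the nearest rule and $\gamma=2$ for the strongest rule. For every network of Section 2, every traffic process, every $S_0$ and every $\lambda\ge1$, Algorithm 1 satisfies*

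$$\mathrm{Reg}(S_0)\le \frac{C\,L^5\,Y^\gamma\sqrt T}{\lambda},\qquad \max_S\mathrm{Reg}(S)\le C\lambda\,L^5\,Y^\gamma\sqrt T.$$

*Proof* Insert the hierarchies of Proposition 1, constructed in Appendix A, into Proposition 2, proved in Appendix B. □

The proof applies unchanged when $\mathcal K$ is any known family of nonempty configurations. For $U\equiv1$, no polynomial approximation is needed, and the bound for the nearest rule with $\lambda=1$ becomes $O(Y^{3/2}\sqrt T\ln^2(YT))$. This covers planar $k$-median and $k$-means on $Y$ candidate centres, for every $k$, when only the total cost, normalized to $[0,1]$, is observed for a population of mass $1$.

### 3.5 Complexity and Scalability Issues

With $\lambda=1$, the average regret falls below $\varepsilon$ after $\widetilde O(Y^3/\varepsilon^2)$ slots under the nearest rule. It takes $\widetilde O(Y^4/\varepsilon^2)$ slots under the strongest rule. No mixing time appears, and there is no initial pass over the configurations.

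Like the policy of [1], Algorithm 1 stores one score per configuration. We make no claim of polynomial running time, and we have not optimized the constants or the logarithms.

## 4 Results and Discussion

### 4.1 Optimality of the Exponents and of Transfer

The lower bounds use the EE reward with two fixed, known values of $P_k^{\rm tot}$. The traffic is independent and identically distributed (i.i.d.) over slots, and the reward is observed exactly.

**Theorem 2** *There are $c,C>0$ such that, for $Y\ge C$ and $T\ge Y^{3C}$, some network with equal transmit powers and $\Delta\le Y^C$ has a configuration $S_0$ with the following property under the nearest rule. Let $Y^C\le B\le\sqrt{Y^3T/\ln T}$. If a policy has $\mathrm{Reg}(S_0)\le B$ for all i.i.d. traffic, then for some i.i.d. traffic*

$$\max_S\mathrm{Reg}(S)\ge\frac{c\,Y^3T}{B\ln T}.$$

*In particular, every policy has $\max_S\mathrm{Reg}(S)\ge c\,Y^{3/2}\sqrt{T/\ln T}$ for some i.i.d. traffic.*

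In this range, negative transfer cannot be removed. Gaining a factor $\lambda$ against the transferred configuration costs a factor $\lambda$ on other traffic, up to logarithms, and Algorithm 1 pays no more.

**Theorem 3** *There are $c,C>0$ such that, for $Y\ge C$ and $T\ge Y^C$, some network with two transmit power levels and $\Delta\le Y^C$ has the following property under the strongest rule. For every policy, some i.i.d. traffic gives*

$$\max_S\mathrm{Reg}(S)\ge\frac{c\,Y^2\sqrt T}{\ln Y\,\sqrt{\ln T}}.$$

The extra factor $\sqrt Y$ has a geometric cause. The border between a macro BS and a weaker micro BS is a circle, and it can meet $\Omega(Y)$ other cells. Each of $\Omega(Y^2)$ choices of this pair can then hide its own problem with $\Omega(Y)$ binary decisions.

Both theorems are worst-case statements. Their deployments contain tight clusters whose width depends on $T$, and their traffic has real-valued masses. Particular deployments may be easier.

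### 4.2 Performance under Load Constraints

In [1], the load of a cell is the sum of demand divided by rate over its users. The reward is the EE times one bit, which records whether all load and minimum-rate constraints hold. This bit alone creates an exponential barrier.

**Proposition 3** *Suppose that the reward is the EE times the feasibility bit, and that only these two quantities are observed. For every even $Y$, there is a network of identical BS with the following property. For each policy, some constant traffic admits a feasible configuration, but the policy plays one within $T$ slots with probability at most $T\,2^{-Y/2}$.*

Long-run load budgets behave differently. Let $\mu_t'$ be the demand measure, of mass at most $1$, and let $s_{\min}>0$ be a lower bound on the SINR of served locations. Define the normalized loads, which are zero for inactive BS, by

$$\rho_{k,t}(S)=\int_{\mathcal I_k(S)}\frac{\ln(1+s_{\min})}{\ln(1+\mathrm{SINR}_k(x,S))}\,d\mu_t'(x).$$

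Assume that $(\mu_t,\omega_t,\mu'_t)$ is stationary and unaffected by the controller. Assume also that, given its history up to slot $t-n_0$, its law in slot $t$ is within total variation $1/T$ of the stationary law. Fix budgets $b_k\in[0,1]$. Let $r^*$ be the best mean reward of a distribution on $\mathcal K$ whose mean loads meet these budgets, assuming that one exists.

**Corollary 1** *Under these assumptions and Condition 1, suppose that the loads $\rho_{k,t}(S_t)$ are also observed. For every price $\Lambda\ge1$, some policy satisfies*

$$\mathbb E\Big[Tr^*-\sum_tr_t(S_t)+\Lambda\sum_k\Big(\sum_t\big(\rho_{k,t}(S_t)-b_k\big)\Big)_+\Big]\le C\Lambda\,(L^5Y^\gamma+n_0)\sqrt T.$$

Theorems 2 and 3 are proved in Appendix C, and the last two statements in Appendix D.

## 5 Conclusion

For a known planar path-loss model, the exponential number of configurations does not make EE maximization exponentially slow to learn. Beyond a polynomial horizon and up to logarithmic factors, the worst-case regret is $Y^{3/2}\sqrt T$ under nearest-BS selection and $Y^2\sqrt T$ under strongest-BS selection. Exponential exploration returns when feasibility is rewarded and reported through one global bit. We have not determined the minimax regret at shorter horizons, with an unknown channel model, or with switching costs.

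## Appendix A: Proofs of Lemmas 1 and 2 and Proposition 1

### A.1 The Delaunay complexes and Lemma 1

Choose generic numbers $o_1<\dots<o_Y$ and lift $z_k$ to height $|z_k|^2+\epsilon o_k$. The lower convex hull of the lifted sites of $S$ projects to a triangulation of their convex hull, with vertex set $S$. It is a path if the sites are collinear. It is determined by finitely many signs of affine functions of $\epsilon$, so it is the same for all small $\epsilon>0$. We call it $\mathrm{Del}(S)$; see [19] for this construction. It has two properties.

**(a)** If $S'\subseteq S$, every face of $\mathrm{Del}(S)$ with vertices in $S'$ is a face of $\mathrm{Del}(S')$. Indeed, its supporting plane still supports the smaller hull.

**(b)** Every nonempty initial segment $I$ of $S$, in the order at any point $x$, induces a contractible subcomplex.

To prove (b), extend the vertex values $|x-z_k|^2+\epsilon o_k$ linearly over the faces. The result differs from the lower hull by an affine function, so it is convex. For small $\epsilon$, the vertex values are ranked by the order at $x$. Take a level strictly separating $I$ from the other vertices. Its sublevel set is convex. Move each point of this set linearly to the point obtained by deleting its barycentric coordinates outside $I$ and renormalizing. This is a deformation retraction onto the subcomplex induced by $I$.

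The right side of (2) is the Euler characteristic of the subcomplex induced by the initial segment ending at $k$, minus that for the segment preceding $k$. By (b), it equals $1-0$ if $k$ is first in $S$, and $1-1$ otherwise. □

### A.2 Proof of Lemma 2

We combine the greedy selection from Besicovitch's covering theorem with sampling in the style of Clarkson and Shor [20].

Let the *ball* $B_k$ consist of the first $m$ BS of $\mathcal Y$ in the order at $z_k$, and let $\varrho_k$ be their largest distance from $z_k$. Scan the BS by nonincreasing $\varrho_k$. Select $B_k$ if $k$ is in no previously selected ball. The selected balls cover $\mathcal Y$.

Suppose that $B_k$ is selected before $B_l$ and that both contain $i\notin\{k,l\}$. Then

$$|z_k-z_l|\ge\varrho_k\ge\max\{|z_i-z_k|,|z_i-z_l|\},$$

so the angle $z_kz_iz_l$ is at least $60^\circ$. Each BS therefore lies in at most $7$ selected balls, counting its own. Hence at most $7Y/m$ balls are selected. Let $E$ consist of the pairs contained in a selected ball. Then $|E|\le4Ym$.

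Fix $S$, and call a triangle of $\mathrm{Del}(S)$ *exceptional* if it has no side in $E$. Keep each selected ball independently with probability $1/7$. Let $S'$ be the set of BS of $S$ that lie in exactly one kept ball.

A BS of $S$ lying in $n\in\{1,\dots,7\}$ selected balls belongs to $S'$ with probability $\frac n7(\frac67)^{n-1}\ge\frac17$. No selected ball contains two corners of an exceptional triangle, so its three corners survive independently. By (a), the triangle belongs to $\mathrm{Del}(S')$ with probability at least $1/343$.

Let $N$ be the number of kept balls and $N'$ the number of surviving exceptional triangles. The kept balls partition $S'$ into at most $N$ parts. Each part is an initial segment of $S'$, so it is connected in $\mathrm{Del}(S')$ by (b).

Put a new vertex inside each surviving exceptional triangle and join it to the three corners. Contract each part and delete the remaining Delaunay edges. The result is a simple bipartite planar graph with $3N'$ edges and at most $N+N'$ vertices. Thus $3N'\le2(N+N')$, which gives $N'\le2N$. Since $\mathbb EN\le Y/m$, there are at most $343\cdot2Y/m$ exceptional triangles. □

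### A.3 Polynomial approximation of the interference

Write $u_k(x,S)=U(\mathrm{SINR}_k(x,S))$ and $q=\lceil\log_2(2T)\rceil$.

**Lemma 3** *There is $\kappa=\kappa(\alpha)>0$ with the following property. Suppose that $x\in Q\cap\mathcal I_k(S)$ and $\operatorname{diam}Q\le\kappa\,d_j(x)$ for all $j\in S$. Then $u_k(\cdot,S)$ is within $2^{-q}$ on $Q$ of a polynomial of degree at most $q$ that is bounded by $3$ on $Q$.*

*Proof* Let $x+y\in Q$, and let $\zeta$ be complex with $|\zeta|\le2$. Continue the squared distances as

$$d_j^2(x+\zeta y)=d_j^2(x)+2\zeta\langle x-z_j,y\rangle+\zeta^2|y|^2.$$

Their relative change is at most $4\kappa+4\kappa^2$. For small $\kappa$, each $g_j$ with $j\in S$ therefore has relative change at most $1/10$. The same holds for every nonnegative combination of these gains and $\sigma^2$, so the SINR has relative change at most $2/9$.

By Condition 1, $\zeta\mapsto u_k(x+\zeta y,S)$ is holomorphic and stays within $1$ of its value at $0$. Its Taylor coefficient of order $\ell\ge1$ is a homogeneous polynomial of degree $\ell$ in $y$, of modulus at most $2^{-\ell}$ by Cauchy's estimate. Truncate at order $q$ and set $\zeta=1$. □

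For each $k$, repeatedly split $\mathcal X$ into four equal squares until every square $Q$ satisfies

$$\operatorname{diam}Q\le\kappa\max\{\operatorname{dist}(Q,z_k),h\}.$$

Take the squares half-open, so that they partition $\mathcal X$, and call them the *boxes of $k$*. At each of $O(\ln\Delta)$ scales, only $O(\kappa^{-2})$ squares are split. Each BS therefore has $O(L)$ boxes.

### A.4 Proposition 1 for the nearest rule

If $x\in\mathcal I_k(S)$, then $d_j(x)\ge\max\{|x-z_k|,h\}$ for all $j\in S$. Hence Lemma 3 applies to every box of $k$ that meets $\mathcal I_k(S)$.

On each box, fix a $2^{-q}$-net, in the supremum norm, of the polynomials of degree at most $q$ that are bounded by $3$. The volume bound gives a net of size at most $(1+6\cdot2^q)^{(q+1)^2}$. On boxes meeting $\mathcal I_k(S)$, let $\tilde u_k(\cdot,S)$ be a net element within $2^{1-q}\le1/T$ of $u_k(\cdot,S)$. On the other boxes, let it be zero. As $S$ varies, $\tilde u_k(\cdot,S)$ stays in a fixed space of dimension $O(L^3)$ and takes $\exp(O(L^4))$ values.

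The vector $f(S)$ has one block for each pair $(F,k)$ with $k\in F\subseteq\mathcal Y$ and $|F|\le3$. This block is $\tilde u_k(\cdot,S)$ if $F\in\mathrm{Del}(S)$, and zero otherwise. Let $\theta$ act on it by

$$\tilde u\longmapsto(-1)^{|F|-1}\int\mathbf 1\{k\text{ is last in }F\text{ at }x\}\,\omega(x,k)\,\tilde u(x)\,d\mu(x).$$

By (2), $\langle f(S),\theta\rangle$ equals (1) with $\tilde u_k$ in place of $u_k$. This proves property 3.

Let $J=\lceil\log_2Y\rceil$. For $1\le j<J$, let $E_j$ be given by Lemma 2 with $m=\lceil Y/2^j\rceil$. Two configurations share a class of $\mathcal P_j$ if, for every $i\le j$, they have the same $E_i$-exceptional triangles and the same functions $\tilde u_k$ at the corners of those triangles. There are at most $686\cdot2^i$ such triangles for each $i$, so $\ln|\mathcal P_j|=O(2^jL^4)$. At the last level, $\ln|\mathcal P_J|\le Y\le2^J$. This proves property 1.

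Let $j\ge2$. Within a class of $\mathcal P_{j-1}$, feature differences vanish on the blocks of every triple with no side in $E_{j-1}$. The remaining sets $F$ form a family that does not depend on the class. Its size is $O(Y^2+Y|E_{j-1}|)=O(2^{-j}Y^3)$. For $j=1$, use all $O(Y^3)$ sets $F$. This proves property 2 with $D=O(Y^3L^3)$. Enlarging the constants ensures $D\ge36\cdot2^J$ and $H\ge\ln(2T)$. □

### A.5 Proposition 1 for the strongest rule

Fix $k$. Draw the $O(YL)$ lines supporting the boxes of all BS, together with the loci $d_k^2/w_k=d_j^2/w_j$ for $j\ne k$. Each locus is a line, a circle, a point or empty. This arrangement cuts $\mathcal X$ into $O(Y^2L^2)$ pieces, counting all dimensions.

Each piece $Q$ is either contained in $\mathcal I_k(S)$ or disjoint from it. It also lies in a box of every BS, so $\operatorname{diam}Q\le\kappa d_j(x)$ for all $j$ and all $x\in Q$.

Give $f(S)$ one block for each pair $(k,Q)$. The block is the polynomial of Lemma 3 if $Q\subseteq\mathcal I_k(S)$, and zero otherwise. Integrating it over $Q$ against $\omega(\cdot,k)\,d\mu$ gives property 3. The total dimension is $O(Y^3L^4)$ and $\ln|\mathcal K|\le Y$, so one level suffices. □

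## Appendix B: Proof of Proposition 2

If $\lambda R\ge T$, both claims are immediate. Otherwise $\tau<T$ and $R/\lambda>R^2/T=J^3DH\ge4$. It follows that $\tau\ge J^2D$, so every $\beta_j\ge3$. Also $\sum_j\beta_j\le T$.

**Estimates.** Fix a slot and condition on the past and on $r_t$. Write $\mathbb E_t$ for the expectation over $S_t$, and $\mathbb E_p$ for the average over the argument $S\sim p$. Take $\theta$ from property 3 and put $a_j=\langle\psi_j,\theta\rangle$. Then

$$|a_j|\le3,\qquad\mathbb E_pa_j=0,\qquad\sum_ja_j(S)=\langle f(S)-\mathbb E_pf,\theta\rangle.$$

The vector $\psi_j$ is a martingale increment of $f$, so $\mathbb E_p[\psi_j\psi_j^\top]\preceq\Sigma$. This matrix has rank at most $2^{-j}D$ by property 2. Taking the trace against $\Sigma^{-1}$ gives

$$\mathbb E_pv_j\le2^{-j}D.\tag{5}$$

For each fixed $S$, we have $\mathbb E_tX_j^2\le v_j$ and

$$|\mathbb E_tX_j-a_j|\le\frac{\sqrt{v_j}}T\le\frac{v_j}{2\beta_j}+\frac{\beta_j}{2T^2}.$$

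Clipping changes $X_j$ by at most $X_j^2/(4\beta_j)$. If $v_j/\beta_j>2\beta_j$, then $\hat a_j\ge\beta_j\ge a_j$ always. Whether or not the bonus is capped, we obtain

$$a_j-\frac{\beta_j}{2T^2}\le\mathbb E_t\hat a_j\le a_j+\frac{2v_j}{\beta_j}+\frac{\beta_j}{2T^2},\qquad\mathbb E_t\hat a_j^2\le6v_j,\qquad|\hat a_j|\le3\beta_j.\tag{6}$$

**Potential.** Let $\Phi(G)$ be the value of the root in (3), and let $\hat a=\sum_j\hat a_j$. For $s\in[0,1]$, let $p_s$ be the distribution defined by $G+s\hat a$, and put

$$M_i(S)=\mathbb E_{p_s}[\hat a\mid\mathcal C_i(S)]-\mathbb E_{p_s}[\hat a\mid\mathcal C_{i-1}(S)].$$

Differentiating (3) from the leaves upward gives

$$\frac{d\Phi}{ds}=\mathbb E_{p_s}\hat a,\qquad\frac{d^2\Phi}{ds^2}=\sum_i\frac{\mathbb E_{p_s}M_i^2}{\tau_i},\qquad\frac d{ds}\ln p_s(S)=\sum_i\frac{M_i(S)}{\tau_i}.$$

Since $\hat a_j$ is constant on the classes of $\mathcal P_j$, only the terms $j\ge i$ contribute to $M_i$. Thus $|M_i|\le6\sum_{j\ge i}\beta_j\le\tau_i/J$, and consequently $p_s\le e\,p$. Moreover,

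$$\mathbb E_{p_s}M_i^2\le\mathbb E_{p_s}\Big(\sum_{j\ge i}\hat a_j\Big)^2\le eJ\sum_{j\ge i}\mathbb E_p\hat a_j^2.$$

Taylor's formula and $\sum_{i\le j}\tau_i^{-1}\le2\tau_j^{-1}$ now yield

$$\Phi(G+\hat a)-\Phi(G)\le\mathbb E_p\hat a+eJ\sum_j\frac{\mathbb E_p\hat a_j^2}{\tau_j}.$$

By (5) and (6), the expectation of the right side is at most $(24+6e)J^2D/\tau+1/(2T)$. Since $\Phi(0)=0$, the final scores $G_T$ satisfy $\mathbb E\Phi(G_T)\le41R/\lambda+\frac12$.

**Comparison.** By (6) and property 3, $\mathbb EG_T(S)\ge\mathrm{Reg}(S)-\frac52$. Keeping one term of each sum in (3) gives $\Phi(G_T)\ge G_T(S)-\Omega(S)$, where

$$\Omega(S)=\sum_j\tau_j\ln\frac1{\pi(\mathcal C_j(S)\mid\mathcal C_{j-1}(S))}.$$

Hence $\mathrm{Reg}(S)\le\Omega(S)+41R/\lambda+3$.

For $S_0$, each logarithm is at most $1/T$, so $\Omega(S_0)\le1$. For any $S$, the $j$-th logarithm is at most $\ln(2T)+2^jH\le2^{j+1}H$, so $\Omega(S)\le2JH\tau=2\lambda R$. Both claims follow because $R/\lambda\ge4$. □

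## Appendix C: Proofs of Theorems 2 and 3

### C.1 Clustered networks

Take $\mathcal X=[-200,200]^2$, a common height $h$ equal to a sufficiently large negative power of $Y$, and $\sigma^2=h^{-\alpha}$. Macro BS have $w_k=1$ and $\omega=1/2$. Micro BS have $\omega=1$, with $w_k=1$ for Theorem 2 and $w_k=1/2$ for Theorem 3. In the first case, the two selection rules coincide.

The BS form clusters, each within one tier. BS number $k$ of cluster $\mathsf G$ is placed at $z_{\mathsf G}+\delta k\,\xi_{\mathsf G}$. The centres $z_{\mathsf G}$ are at mutual distance at least $c/Y$, and singleton clusters have $\xi_{\mathsf G}=0$. We let $\delta\to0$ with everything else fixed. Only finitely many users are involved, so along a subsequence all their rewards converge under all configurations.

Call a configuration *regular* if it has exactly one active BS in every cluster. Denote the number of that BS by $k_{\mathsf G}$.

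**Base traffic.** Let $\mu^0$ be the uniform probability measure on the centres, and let $b(S)$ be its limiting reward. Consider the user at a centre whose cluster has $n'$ active BS of transmit power $P$. The other clusters deliver at most $Y(Yh/c)^\alpha\sigma^2\le Y^{-3}\sigma^2$.

Up to $O(Y^{-3})$, this user's SINR is $0$ if $n'=0$. Otherwise the user is served by its own cluster, with SINR $P/(1+(\phi+n'-1)P)$. Its reward is therefore largest at $n'=1$, by a constant margin. All regular configurations have the same limit, so

$$b(S)=b^*\ge c\quad\text{for regular }S,\qquad b(S)\le b^*-\Gamma\quad\text{otherwise},\qquad\Gamma=c/Y.$$

Every served location has SINR at least $ch^\alpha/Y$. Hence every user has reward at least $Y^{-C}$ under every configuration.

**Probes.** Put $F_{\mathsf G}(x)=(|x-z_{\mathsf G}|^2+h^2)/w_{\mathsf G}$. A *probe point* is a point $x$ at which the minimizers of $F_{\mathsf G}(x)$ are one micro cluster $\mathsf G_0$ and one or two macro clusters $\mathsf G$, and the gradients $\nabla(F_{\mathsf G}-F_{\mathsf G_0})(x)$ are linearly independent.

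For a user at $x+\delta y$, BS $k$ of cluster $\mathsf G$ has selection score

$$F_{\mathsf G}(x)+\delta\big(\eta_{\mathsf G}k+\langle\nabla F_{\mathsf G}(x),y\rangle\big)+O(\delta^2),\qquad\eta_{\mathsf G}=2\langle z_{\mathsf G}-x,\xi_{\mathsf G}\rangle/w_{\mathsf G},$$

where the remainder is for the fixed network and user. Choose any thresholds $t_{\mathsf G}$ that avoid ties. By linear independence, there is $y$ such that, in a regular configuration and for small $\delta$, the micro BS serves this user exactly when

$$\eta_{\mathsf G}k_{\mathsf G}-\eta_{\mathsf G_0}k_{\mathsf G_0}>t_{\mathsf G}\quad\text{for each minimizing macro cluster }\mathsf G.\tag{7}$$

Call the indicator $\chi$ of (7) *available*. The minimizing clusters deliver equal power at $x$. Hence the user's limiting reward on regular configurations is $u_\chi(1+\chi)/2$, where $u_\chi\ge Y^{-C}$ does not depend on the configuration.

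**Lemma 4** *Suppose that at most $Y^C$ available indicators have a linear combination, with all coefficients in $[1,Y^C]$, that is constant on regular configurations. Let at most $Y^3$ target functions $\varphi_i$ be given. Suppose that each is a signed sum of at most four of these indicators, with equally many plus and minus signs. Put $\sigma_0=1/(8\sqrt{\ln T})$.*

*Then there are $Z=Y^{O(1)}$ and a Gaussian bandit model, indexed by $\theta$ with $\|\theta\|_\infty\le1/Z$, in which $S$ has mean $m_\theta(S)$ and standard deviation $\sigma_0b(S)$. It has these properties:*

1. *For regular $S$, $m_\theta(S)=m^*+\sum_i\theta_i\varphi_i(S)$, with $m^*$ constant.*
2. *For irregular $S$, $m_\theta(S)$ is affine in $\theta$ with slopes bounded by $Z$, and $b(S)\ge1/Z$. Its mean is at least $1/Z$ below that of every regular configuration.*
3. *For some $\delta>0$, each $\theta$ corresponds to i.i.d. traffic under which every regret of every policy is within $5$ of its value in the Gaussian model.*

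*Proof* Let $c_\chi$ be the given coefficients, and write $\sum_i\theta_i\varphi_i=\sum_\chi t_\chi\chi$. Then $\sum_\chi t_\chi=0$. Give the user that realizes $\chi$ the mass $2(m_0c_\chi+t_\chi)/u_\chi$.

Choose $m_0=Y^{-C}$ so that the total mass of these users is at most $\Gamma/4$ whenever all $|t_\chi|\le m_0$. For a sufficiently large power $Z$ of $Y$, the bound $\|\theta\|_\infty\le1/Z$ implies $|t_\chi|\le m_0$, and the masses are nonnegative. Add the traffic $(\frac12+\sigma_0N_t)\mu^0$, where the $N_t$ are independent standard normal variables. In the limit, this gives property 1 and an irregularity gap of at least $\Gamma/4$. Enlarging $Z$ gives property 2.

To obtain valid traffic, clip $\sigma_0N_t$ to $[-\frac14,\frac14]$. Clipping preserves the means and affects some slot with probability at most $2/T$. For fixed $T$, the unclipped Gaussian laws converge in total variation as $\delta\to0$, uniformly in $S$ and $\theta$. A sum of $T$ differences of mean rewards lies in $[-T,T]$, so regrets differ by at most $4+o(1)$. □

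### C.2 Proof of Theorem 2

**The network.** Let $n=\lfloor(Y-1)/3\rfloor$. Take the following clusters. The at most two remaining BS are macro singletons at $(\pm100,0)$.

| Cluster | Tier | Centre | Size | Direction $\xi$ | Active number |
|---|---|---|---|---|---|
| $\mathsf A$ | macro | $(-1,0)$ | $n$ | $(0,-1)$ | $i$ |
| $\mathsf B$ | macro | $(1,0)$ | $n$ | $(1,0)$ | $j$ |
| $\mathsf C$ | micro | $(0,2)$ | $n$ | $(0,-10n)$ | $l$ |
| $\mathsf D$ | micro | $(0,-2)$ | $1$ | $0$ | $1$ |

By (7), the following indicators are available for all $i_0,j_0,l_0\in\{1,\dots,n\}$.

| Probe point | Minimizers | Their slopes $\eta$ | Indicator |
|---|---|---|---|
| $(0,3/4)$ | $\mathsf A,\mathsf B,\mathsf C$ | $3/2,\ 2,\ -25n$ | $\mathbf 1\{l>l_0\}+\mathbf 1\{l=l_0,\,i\ge i_0,\,j\ge j_0\}$ |
| $(0,-3/4)$ | $\mathsf A,\mathsf B,\mathsf D$ | $-3/2,\ 2,\ 0$ | $\mathbf 1\{i\le i_0,\,j\ge j_0\}$ |
| $(2,-7/4)$ | $\mathsf B,\mathsf D$ | $-2,\ 0$ | $\mathbf 1\{j\le j_0\}$ |
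| $(4,11/4)$ | $\mathsf B,\mathsf C$ | $-6,\ 15n$ | $\mathbf 1\{l\le l_0\}$ |

Sum each family over its thresholds, and weight the four sums by $1,1,n+1,n^2$. The result is constant:

$$\big[n^2(l-1)+ij\big]+(n+1-i)j+(n+1)(n+1-j)+n^2(n+1-l)=n^3+(n+1)^2.$$

For $i_0,j_0<n$, the mixed second difference of the first family in $(i_0,j_0)$ is the indicator of $(i,j,l)=(i_0,j_0,l_0)$. Lemma 4 therefore applies, with the indicators of $K=n(n-1)^2=\Theta(Y^3)$ single configurations as targets. Let $S_0$ be one of these configurations.

**Change of measure.** We follow the argument for unrelated arms in [15]. Put $\varepsilon=c_1\sigma_0^2K/B$ for a small constant $c_1$. If the exponent in $B\ge Y^C$ is large enough, then $2\varepsilon\le1/Z$.

In the null instance, $S_0$ has parameter $\varepsilon$ and all other targets have parameter $0$. The regret against $S_0$ in the Gaussian model is at most $B+5\le2B$. Let $N_\times$ count the irregular plays. Then $\mathbb EN_\times\le2BZ$. Also, some target $S_1\ne S_0$ has a play count $N_1$ with $\mathbb EN_1\le4B/(\varepsilon K)$.

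In the alternative instance, raise the parameter of $S_1$ to $2\varepsilon$. By the chain rule, the Kullback–Leibler divergence from the null transcript to the alternative is at most

$$\frac{2\varepsilon^2}{\sigma_0^2}\Big(\frac{\mathbb EN_1}{b^{*2}}+Z^4\,\mathbb EN_\times\Big)\le\frac{8c_1}{b^{*2}}+\frac{4c_1^2\sigma_0^2K^2Z^5}B\le\frac18.$$

Under the null, Markov's inequality gives

$$\mathbb P(N_1\ge T/2)\le\frac{8B^2}{c_1\sigma_0^2K^2T}=O(Y^{-3})\le\frac14.$$

By Pinsker's inequality, $N_1<T/2$ with probability at least $1/2$ under the alternative. There, every play other than $S_1$ loses at least $\varepsilon$. The regret in the network is thus at least $\varepsilon T/4-5\ge cY^3T/(B\ln T)$.

For the last claim, take $B=\sqrt{Y^3T/\ln T}$. Either the assumption on $\mathrm{Reg}(S_0)$ fails, or the bound just proved applies. □

### C.3 Proof of Theorem 3

**The network.** Let $n=\lfloor Y/4\rfloor$ and $s=\sqrt{2(1+h^2)}$. Place a macro cluster $\mathsf A$ at $(-s,0)$ and a micro cluster $\mathsf C$ at $(-s/2,0)$, each with $n$ BS. Then

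$$F_{\mathsf C}(x)-F_{\mathsf A}(x)=|x|^2-1.$$

Put $\vartheta=1/(3n)$ and $\nu_j=(\cos3j\vartheta,\sin3j\vartheta)$ for $1\le j\le n$. Place a macro cluster $\mathsf B_j$ of two BS at the reflection of $z_{\mathsf A}$ in the line $\langle x,\nu_j\rangle=\cos\vartheta$. Then $F_{\mathsf B_j}-F_{\mathsf A}$ is a positive multiple of $\cos\vartheta-\langle x,\nu_j\rangle$. The at most three remaining BS are macro singletons at $(\pm100,0)$ and $(0,100)$.

The vectors $z_{\mathsf B_j}-z_{\mathsf A}$ have lengths in $[1,6]$ and directions at least $1/n$ apart. Also $\langle z_{\mathsf B_j}-z_{\mathsf C},\nu_j\rangle\ge1$. The centres are therefore $c/Y$-separated.

The $j$-th line crosses the unit circle transversally at the points $x_j^\pm$ with angles $(3j\pm1)\vartheta$. Both lie in the upper half-plane, at angular distance at least $2\vartheta$ from every other $\nu_{j'}$. Hence $x_j^\pm$ are probe points for $\mathsf A,\mathsf B_j,\mathsf C$. The point $(0,-1)$ is a probe point for $\mathsf A,\mathsf C$.

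Take $\xi_{\mathsf A}=(0,-1)$ and $\xi_{\mathsf C}=(0,n/2)$. At a probe point with second coordinate $x_2$, the left side of (7) for $\mathsf A$ is $2x_2a$, where

$$a=k_{\mathsf A}+nk_{\mathsf C}.$$

We call $a$ the *group* of the regular configuration. There are $K=n^2$ groups.

Take $\xi_{\mathsf B_j}\ne0$ orthogonal to $z_{\mathsf B_j}-(x_j^++x_j^-)/2$. Since $z_{\mathsf B_j}$ is not on the $j$-th line, the slopes $\eta_{\mathsf B_j}$ at $x_j^+$ and $x_j^-$ are nonzero and opposite. Scale $\xi_{\mathsf B_j}$ so that they exceed $2n^2$ in modulus. Then (7) can test for either value of $k_{\mathsf B_j}$, whatever the value of $k_{\mathsf C}$. The indicators

$$\mathbf 1\{a\ge a_0,\,k_{\mathsf B_j}=1\},\qquad\mathbf 1\{a\ge a_0,\,k_{\mathsf B_j}=2\},\qquad\mathbf 1\{a<a_0\}$$

are thus available, and they sum to $1$ for each $(a_0,j)$.

Put $s_j=2k_{\mathsf B_j}-3\in\{-1,1\}$. Differences of these indicators give the targets $\mathbf 1\{a=a_0\}\,s_j$. By Lemma 4, a regular configuration has mean

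$$m^*+\sum_{j=1}^n\theta_{a,j}s_j.$$

The best mean in group $a$ is therefore $m^*+\sum_j|\theta_{a,j}|$.

**Priors.** We use the following fact, which combines [17, Lemma 1] with Bernstein's estimate for the polynomial approximation of $|x|$. There is $c_0>0$ such that, for every even $\ell\ge2$, two probability measures $\pi_0,\pi_1$ on $[-1,1]$ have equal moments up to order $\ell$ and satisfy

$$\int|x|\,d\pi_1-\int|x|\,d\pi_0\ge c_0/\ell.$$

Set

$$\ell=2\lceil\ln Y\rceil,\qquad N=10T/K,\qquad\Pi=N(1+b^{*-2})/\sigma_0^2,\qquad\varepsilon=\Pi^{-1/2}.$$

For $T\ge Y^C$ we have $\varepsilon\le1/Z$. Under the null prior, all $\theta_{a,j}/\varepsilon$ are independent with law $\pi_0$.

Let $N_\times$ count the irregular plays and $N_a$ the plays in group $a$. If $\mathbb P(N_\times>N/Z^4)>0.1$ under the null, the average regret is at least $T/(KZ^5)\ge Y^2\sqrt T$, and we are done. Otherwise choose $a$ with $\mathbb EN_a\le T/K$. The event

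$$\mathcal E=\{N_a\le N,\ N_\times\le N/Z^4\}$$

then has null probability at least $0.8$. The alternative prior uses $\pi_1$ for the $n$ coordinates of group $a$, and $\pi_0$ elsewhere.

**Indistinguishability under adaptive sampling.** Stop the run just before a play that would violate $\mathcal E$. The stopped transcript, including the fact of stopping, determines $\mathcal E$. We change the prior one coordinate at a time.

Fix all coordinates except $x=\theta_{a,j}/\varepsilon$. After centring and scaling, observation $t$ is $O_t=A_tx+N_t$, where $A_t$ is determined by $S_t$. Its modulus is $\varepsilon/(\sigma_0b^*)$ in group $a$, zero in the other groups, and at most $\varepsilon Z^2/\sigma_0$ for irregular plays. Thus $\sum_tA_t^2\le1$ in the stopped run. Append one artificial observation to make this sum exactly $1$, which can only increase total variation.

The likelihood ratio relative to $x=0$ is $\mathcal L_x=\exp(x\sum_tA_tO_t-x^2/2)$. It has mean $1$ under $x=0$ for every real $x$. Since $\mathcal L_x\mathcal L_{x'}=e^{xx'}\mathcal L_{x+x'}$, we have $\mathbb E_0[\mathcal L_x\mathcal L_{x'}]=e^{xx'}$. Therefore

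$$\mathbb E_0\Big(\int\mathcal L_x\,d(\pi_1-\pi_0)(x)\Big)^2=\sum_{k>\ell}\frac1{k!}\Big(\int x^k\,d(\pi_1-\pi_0)\Big)^2\le\frac4{\ell!}.$$

Changing one coordinate thus costs at most $(\ell!)^{-1/2}$ in total variation. Changing all $n$ costs at most $n(\ell!)^{-1/2}\le0.1$ for large $Y$. Hence $\mathcal E$ has probability at least $0.7$ under the alternative.

**Regret.** By Hoeffding's inequality, all $K$ sums $\sum_j|\theta_{a',j}|$ are within $\varepsilon nc_0/(4\ell)$ of their means, except with probability at most $2K\exp(-nc_0^2/(8\ell^2))\le0.1$. On this event, under the alternative, every regular play outside group $a$ loses at least $\varepsilon nc_0/(2\ell)$.

On $\mathcal E$, there are at least $T-2N\ge T/2$ such plays. Both events hold with probability at least $0.6$. The regret against the best configuration, averaged over the prior, is therefore at least

$$0.15\,c_0\,\frac{\varepsilon nT}\ell\ge\frac{c\,Y^2\sqrt T}{\ln Y\sqrt{\ln T}}.$$

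Some $\theta$ attains at least this average, and Lemma 4 transfers the bound to the network. □

## Appendix D: Proofs of Proposition 3 and Corollary 1

**Proposition 3.** Take $Y/2$ widely separated pairs of identical BS, with one user below each BS. In an isolated pair, a user's rate is strictly largest when only the BS above that user is active. Choose a demand whose load is strictly below the load threshold at this rate, and strictly above it at the other two possible rates.

In each pair, give this demand to one hidden user and a sufficiently small demand to the other. Take the minimum required rate sufficiently small. When the pairs are far enough apart, these strict inequalities persist, and a pair with no active BS overloads a remote cell. Exactly one configuration is then feasible, namely the set of BS above the hidden users.

Choose the hidden users uniformly at random. The EE depends on user locations but not on demands. Until the feasible configuration is played, the observations are therefore those of a run in which every bit is zero. That run is independent of the hidden users and tries at most $T$ of the $2^{Y/2}$ candidates. Averaging over the hidden users proves the claim. □

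**Corollary 1.** We use the usual primal–dual reduction. Start with $y_1=0$, and let $y_{t+1}$ be the projection of $y_t+(\rho_t(S_t)-b)/\sqrt T$ onto $[0,1]^Y$. Since $\sum_k\rho_{k,t}(S)\le1$, the reward

$$\frac{r_t(S)+\Lambda\big(1-\langle y_t,\rho_t(S)\rangle\big)}{1+\Lambda}$$

lies in $[0,1]$. The term $\langle y_t,\rho_t(S)\rangle$ has the form (1), with a utility satisfying Condition 1. Concatenate the two feature maps with a constant coordinate, and take common refinements of the partitions. This gives a hierarchy with $D$ and $H$ of the same orders. Run Algorithm 1 on it with $\lambda=1$.

Let $p^*$ attain $r^*$, and write $\rho_t(p^*)$ for the load averaged over $p^*$. Averaging Proposition 2 over $p^*$ gives

$$\mathbb E\Big[Tr^*-\sum_tr_t(S_t)+\Lambda\sum_t\langle y_t,\rho_t(S_t)-b\rangle\Big]\le C\Lambda L^5Y^\gamma\sqrt T+\Lambda\sum_t\mathbb E\langle y_t,\rho_t(p^*)-b\rangle.$$

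The regret bound of projected online gradient ascent [21], with squared diameter and squared gradient norms at most $Y$, gives

$$\sum_t\langle y_t,\rho_t(S_t)-b\rangle\ge\sum_k\Big(\sum_t\big(\rho_{k,t}(S_t)-b_k\big)\Big)_+-Y\sqrt T.$$

Finally, let $\bar\rho=\mathbb E\rho_t(p^*)\le b$, and put $y_t=0$ for $t\le0$. We have $\|y_t-y_{t-n_0}\|_\infty\le n_0/\sqrt T$. The mixing assumption then gives

$$\mathbb E\langle y_t,\rho_t(p^*)-b\rangle\le\mathbb E\langle y_t,\rho_t(p^*)-\bar\rho\rangle\le\frac{2n_0}{\sqrt T}+\frac1T.$$

Combining the three inequalities proves the claim. □
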